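\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{On the Asymptotic Optimality of Work-Conserving Disciplines\\ under Random Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine to first order the minimum total completion time and makespan of $n$ jobs on any number $m$ of identical machines, when each pair of jobs has a precedence constraint independently with probability $q$. We assume that $q\to0$ and $nq/\ln(1/q)\to\infty$, that workloads are i.i.d.\ with an exponential moment, and that jobs arrive together or at a steady rate. The largest of the arrival, workload and critical path bounds is attainable, and every work-conserving discipline attains it once admissions are throttled. For unit jobs with integer arrival times, first come first serve attains it with no throttle. Work conservation alone is not enough. For unit jobs that arrive together and $mq\to c\in(0,1/e)$, moving $o(n)$ jobs to the end of the list can cost a constant factor, which exceeds $1.54$ for suitable $c$.
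\end{abstract}

\section{Introduction}
Scheduling dependent jobs on parallel machines has been a central problem since Graham's work in the 1960s~\cite{graham}. There are $m$ identical machines and jobs $[n]=\{1,\dots,n\}$. Job $j$ has workload $p_j$ and arrival time $r_j$, and a constraint $i\to j$ forbids starting $j$ until $i$ is finished. With $C_j$ the completion time of job $j$, one minimizes $\sum_jC_j$ or the makespan $\max_jC_j$.

When all jobs arrive together, the makespan is at least the \emph{maximum} of the workload per machine and the weight of the critical path. Graham showed that a work-conserving discipline needs at most their \emph{sum}. The resulting factor of two is hard to remove in the worst case. Even for unit jobs, it is NP-hard to approximate the makespan within less than $4/3$~\cite{lenstra}, and within less than $2$ under a variant of the unique games conjecture~\cite{svensson}. In experiments, however, simple lists are often close to optimal~\cite{adam,canon}.

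For independent jobs, asymptotic analysis explains the success of simple rules. Chen and Shen~\cite{chen} proved for bounded i.i.d.\ input, and Li~\cite{li} showed under moment conditions, that in a stable system every work-conserving discipline asymptotically minimizes total completion time. Li also allows a constant number of precedence constraints between jobs. So few constraints leave the critical path negligible, whereas Graham's factor matters only when the critical path is comparable to the workload per machine. This raises the question of \emph{what the optimum is when dependencies and machines both limit the system, and whether keeping the machines busy still achieves it.}

We study this question in the standard random model of precedence constraints. Our results, stated in Theorems~\ref{thm:main}, \ref{thm:fcfs} and~\ref{thm:bad}, can be read informally as follows.
\begin{quote}
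\emph{On a sparse random precedence graph with light-tailed workloads, the optimum is the maximum of the elementary lower bounds. Busy machines do not guarantee this value, but busy machines behind a throttle do.}
\end{quote}

\paragraph{Related Work}
The random graph is due to Barak and Erd\H{o}s~\cite{barak}. Gelenbe et al.~\cite{gelenbe} used it to model parallel computation, and Tsitsiklis, Papadimitriou and Humblet~\cite{tph} studied the corresponding queue with infinitely many servers. With unlimited machines the makespan is the weight of the critical path. Newman~\cite{newman} showed that it is asymptotic to $enq$ for unit jobs. Isopi and Newman~\cite{isopi} obtained $4nq$ for exponential workloads and treated other light tails. Mallein and Ramassamy~\cite{mallein} found the second-order term for unit jobs, using the infinite-bin model of Foss and Konstantopoulos~\cite{foss}.

Together with Graham's bound, these results identify the optimal makespan when $mq\to0$ or $mq\to\infty$. When $mq=\Theta(1)$ they leave a factor of up to two, and we know of no earlier determination of the optimum there. Canon, El Sayah and H\'eam~\cite{canon} compare heuristics on such graphs experimentally.

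We borrow three ideas. The description of a job's descendants as a birth process is from~\cite{simon}. The rank representation in Section~\ref{sec:fcfs} is the one behind the infinite-bin model~\cite{foss}. The truncated exponential barrier in Section~\ref{sec:barrier} is suggested by the theory of fronts with a cutoff~\cite{brunet}.

\subsection{Main contributions}
\paragraph{Asymptotic optimality in minimizing completion time.}
Let $\mu=\E p_1$ and $M(\eta)=\E e^{\eta p_1}$, let $\mu_r$ be the mean interarrival time, and put
\[
\gamma=\inf_{\eta>0}\frac{M(\eta)}{\eta},\qquad
\sigma=\max\Big\{\mu_r,\ \frac{\mu}{m},\ \gamma q\Big\}.
\]
Thus $\gamma=e$ for unit jobs and $\gamma=4$ for exponential workloads of mean one. The \emph{throttle} of Definition~\ref{def:throttle} admits jobs at a constant pace and periodically lets the system drain. It inspects neither the graph nor individual workloads. We write w.h.p.\ for ``with probability tending to one''.

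\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:input}, for every sequence $m=m(n)$, the following hold w.h.p., uniformly over the schedules concerned and over $j\in[n]$.
\begin{enumerate}
\item[(a)] Every schedule, even an offline preemptive one, has $C_j\ge j\sigma-o(n\sigma)$.
\item[(b)] If the throttle parameter tends to zero slowly enough, every throttled work-conserving discipline, preemptive or not, has $C_j\le j\sigma+o(n\sigma)$.
\end{enumerate}
Hence the optimal makespan is $(1+o(1))n\sigma$, the optimal total completion time is $(1+o(1))n^2\sigma/2$, and the disciplines in (b) are asymptotically optimal for both.
\end{theorem}

\begin{assumption}\label{as:graph}
For each pair $i<j$, the constraint $i\to j$ is present independently with probability $q=q(n)$, where $q\to0$ and $nq/\ln(1/q)\to\infty$.
\end{assumption}

\begin{assumption}\label{as:input}
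The workloads are positive and i.i.d.\ with a fixed distribution, and $M(\eta)<\infty$ for some $\eta>0$. The arrival times satisfy $0\le r_1\le\dots\le r_n$ and $\max_j|r_j-j\mu_r|=o(n\sigma)$ in probability, where $\mu_r=\mu_r(n)\ge0$. The graph, the workloads and the arrival sequence are independent.
\end{assumption}

For two basic workload distributions, \emph{first come first serve} (FCFS), which runs the available jobs of smallest index, needs no throttle and no knowledge of the parameters.

\begin{theorem}\label{thm:fcfs}
Under Assumptions~\ref{as:graph} and~\ref{as:input}, for every sequence $m$, FCFS satisfies the bound of Theorem~\ref{thm:main}(b), and is therefore asymptotically optimal, in each of two cases:
\begin{enumerate}
\item[(i)] the jobs have unit workloads and integer arrival times, and FCFS is non-preemptive;
\item[(ii)] the workloads are exponential, and FCFS is preemptive.
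\end{enumerate}
\end{theorem}

\paragraph{The limits of work conservation.}
Graham's argument gives the following guarantee for the whole class.

\begin{proposition}\label{prop:graham}
Under Assumptions~\ref{as:graph} and~\ref{as:input}, w.h.p.\ every work-conserving schedule has $C_j\le j\max\{\mu_r,\ \mu/m+\gamma q\}+o(n\sigma)$ for all $j$. In particular, all of them are asymptotically optimal if $mq\to0$ or $mq\to\infty$.
\end{proposition}

The sum in this bound cannot be replaced by a maximum. For $0<c<1/e$, let $\theta\in(1,e)$ solve $\ln\theta=c\theta$, and define
\[
R(c)=1+e\,(1-\ln\theta)\Big(1-\frac1\theta\Big)>1 .
\]

\begin{theorem}\label{thm:bad}
Suppose that Assumption~\ref{as:graph} holds, that all jobs have unit workload and arrive at time zero, and that $mq\to c\in(0,1/e)$. For every $\eps>0$, one can move $O(nq)=o(n)$ jobs to the end of the list $1,\dots,n$ so that, w.h.p., the resulting list schedule has
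\[
C_j\ge (R(c)-\eps)\,\frac jm-o\Big(\frac nm\Big)\qquad(\forall j\in[n]).
\]
Its makespan and total completion time are thus at least $R(c)-\eps-o(1)$ times optimal. Whether job $j$ is moved depends only on the constraints among jobs $1,\dots,j$.
\end{theorem}

Taking $\ln\theta=4/9$ gives $c\approx0.285$ and $R(c)>1.54$. Also $R(c)=1+ec-O(c^2)$ as $c\to0$, so in this limit the whole critical path term in Graham's bound is needed, even on random graphs. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
$c=\lim mq$ & Optimal makespan & Ratio of FCFS & Worst work-conserving ratio\\ \hline
$c=0$ & $n/m$ & $1$ & $1$\\ \hline
$0<c<1/e$ & $n/m$ & $1$ & between $R(c)$ and $1+ec$\\ \hline
$1/e\le c<\infty$ & $enq$ & $1$ & at most $1+1/(ec)$\\ \hline
$c=\infty$ & $enq$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{First-order behavior under Assumption~\ref{as:graph}, for unit jobs arriving at time zero. The ratios apply to both objectives.}
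\label{tab}
\end{table}

Section~\ref{sec:model} gives the definitions, and Section~\ref{sec:chains} collects estimates on the graph. We prove the positive results in Section~\ref{sec:opt} and Theorem~\ref{thm:bad} in Section~\ref{sec:bad}. Section~\ref{sec:conc} concludes.

\section{Model and Definitions}\label{sec:model}
A job uses at most one machine at a time. It is \emph{available} if it has arrived, is unfinished, and has no unfinished predecessor. Given a priority list, the \emph{list schedule} assigns to each free machine the first available job that has not started.

\begin{definition}[Work-conserving discipline]
A discipline is work-conserving if the number of running jobs always equals the smaller of $m$ and the number of available jobs.
\end{definition}

Write $L=\ln(1/q)$. We divide the jobs into \emph{blocks} of $b=\lfloor\min\{L^2,\sqrt{nqL}\}/q\rfloor$ consecutive indices, where the last block may be shorter. The scaled length $W=bq$ satisfies
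\[
W/L\to\infty,\qquad W\le L^2,\qquad W=o(nq).
\]

\begin{definition}[Throttle]\label{def:throttle}
Let $\eps\in(0,1)$. A block opens when all its jobs have arrived and the previous block is complete. Its $i$-th job is admitted $i\Delta$ time units after the opening, where
\[
\Delta=(1+\eps)\max\{\mu/m,\gamma q\}\ \text{ if }mq>\eps,\qquad \Delta=0\ \text{ otherwise.}
\]
A throttled work-conserving discipline treats the admission times as arrival times and is work-conserving with respect to them.
\end{definition}

A \emph{chain} is a directed path in the graph. We write $i\prec j$, and call $j$ a \emph{descendant} of $i$, if a chain leads from $i$ to $j>i$. The \emph{distance} between jobs $i\le j$ is $q(j-i)$. For an interval $J$ of jobs, $H(J)$ is the largest total workload of a chain inside $J$. When convenient, we extend the graph to infinitely many jobs.

\subsection{Remark on the assumptions}
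Assumption~\ref{as:input} covers simultaneous arrivals, where $\mu_r=0$, and Poisson arrivals at any rate. Assumption~\ref{as:graph} allows $q$ to decrease arbitrarily slowly, so $n$ may be arbitrarily large compared with $m$ and $1/q$. Rare local configurations then do occur. For this reason we argue block by block and allow a vanishing fraction of atypical blocks.

\section{Tight bounds on chains}\label{sec:chains}
\subsection{Upper bound}
\begin{lemma}\label{lem:upper}
For every $d>\gamma$ there are constants $\eta,\beta,C>0$ with $M(\eta)<\infty$ such that, for every job $j$,
\begin{equation}\label{eq:first}
\E\sum e^{\eta(w-dy)+\beta y}\le C .
\end{equation}
The sum is over chains $i_1\to\dots\to i_k\to j$ with $k\ge1$, where $w=p_{i_1}+\dots+p_{i_k}$ and $y=q(j-i_1)$. Moreover, for every interval $J$ and every $x\ge0$,
\begin{equation}\label{eq:height}
\PP\big(H(J)>dq|J|+x\big)\le C|J|e^{-\eta x}.
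\end{equation}
\end{lemma}
\begin{proof}
Choose $\eta,\beta>0$ with $M(\eta)<\eta d-\beta$. Summing over the gaps between successive jobs, the chains with a given $k$ contribute at most
\[
\Big(M(\eta)\sum_{l\ge1}qe^{-(\eta d-\beta)ql}\Big)^k\le\Big(\frac{M(\eta)}{\eta d-\beta}\Big)^k ,
\]
which is summable. If a chain of $J$ ending at $j$ has workload above $dq|J|+x$, then $p_j+\max(w-dy)^+>x$. The two terms are independent, so Markov's inequality and a union bound over $j$ give~\eqref{eq:height}.
\end{proof}

\subsection{Lower bound}
Call job $i$ a \emph{cut} if $i'\prec j$ for all $i'\le i$ and all $j\ge i+20L/q$.

\begin{lemma}\label{lem:desc}
Start with a set of $N\le1/q$ jobs of index at most $i$. Scan the jobs $i+1,i+2,\dots$, adding a job to the set if it has an edge from the current set and rejecting it otherwise. Let $Z$ be the number of rejections before the set reaches size $N'\in(N,\infty]$. Then
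\[
\PP(qZ\ge y)\le \frac{4\min\{N',1/q\}}{N}\,e^{-y/2}.
\]
Furthermore, any given job is a cut with probability $1-O(q^2)$.
\end{lemma}

\begin{lemma}\label{lem:grow}
Fix an integer $k\ge1$ and reals $\ell>0$ and $w\ge0$ with $\lambda=\frac{\ell^k}{k!}\PP(p_1+\dots+p_k\ge w)>0$. Let $S$ be a set of $N$ jobs, and let $J$ be a later interval of $\lfloor\ell/q\rfloor$ jobs. With probability $1-O(1/N+Nq)$, at least $\lambda N/2$ distinct jobs end a chain $i\to j_1\to\dots\to j_k$ with $i\in S$, all $j_l\in J$, and $p_{j_1}+\dots+p_{j_k}\ge w$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:a}. They give a short proof of the critical path estimate of~\cite{newman,isopi} in the form that we need.

\begin{lemma}\label{lem:cp}
If $J$ is an interval of $\Theta(n)$ jobs, then $H(J)=(1+o(1))\gamma q|J|$ w.h.p.
\end{lemma}
\begin{proof}
The upper bound follows from~\eqref{eq:height}, since $\ln n=L+\ln(nq)=o(nq)$.

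Fix $0<a<\gamma$. For an integer $\ell$, let $X_\ell$ be the sum of a Poisson$(\ell)$ number of independent workloads. Then
\[
\sum_{k\ge1}\frac{\ell^k}{k!}\,\PP(p_1+\dots+p_k\ge a\ell)=e^\ell\,\PP(X_\ell\ge a\ell).
\]
The variable $X_\ell$ is a sum of $\ell$ i.i.d.\ terms with logarithmic moment generating function $M-1$. By Cram\'er's theorem~\cite{dembo}, the right side has exponential growth rate $\inf_{\eta\ge0}(M(\eta)-a\eta)\ge1-a/\gamma>0$. The terms with $k>3\ell$ sum to $o(1)$ as $\ell\to\infty$. So we can fix $k$ and $\ell$ for which $\lambda\ge2$ in Lemma~\ref{lem:grow}, with $w=a\ell$.

Let $S$ be the first $N=\lceil q^{-1/2}\rceil$ jobs of $J$, and examine the rest of $J$ in intervals of $\lfloor\ell/q\rfloor$ jobs. When the event of Lemma~\ref{lem:grow} occurs, replace $S$ by $N$ of the new endpoints. Otherwise keep $S$. Each stage fails with conditional probability $O(\sqrt q)$, and each success adds at least $a\ell$ to the workload of the chains ending in $S$. Hence $H(J)\ge(1-o(1))aq|J|$ w.h.p. Let $a\uparrow\gamma$.
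\end{proof}

Section~\ref{sec:bad} also needs to know how far the influence of a single job reaches. Define
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\max_{1\le\vartheta\le e}\frac{L+s\ln\vartheta}{\vartheta}=
\begin{cases}L,&0\le s\le L,\\ s\,e^{L/s-1},&s\ge L.\end{cases}
\end{equation}
For $s\ge L$ the maximizer satisfies $\ln\vartheta=1-L/s$, and then $\Gamma(s)=s/\vartheta$ and $\Gamma'(s)=(\ln\vartheta)/\vartheta$. The function $z\mapsto\Gamma(zL)/L$ does not depend on $L$ and is strictly convex on $[1,\infty)$.

\begin{lemma}\label{lem:cone}
Fix $\delta\in(0,1)$ and $A\ge1$. For a given job $i$, the following hold with probability $1-O(L^{-3})$.
\begin{enumerate}
\item[(a)] For all $s\le L^3$, at most $q^{\delta/2-1}$ jobs within distance $\Gamma(s)-\delta L$ of $i$ end an $s$-edge chain from $i$.
\item[(b)] For all $s\le AL$, all but at most $(\Gamma(s)+\delta L)/q$ of the jobs after $i$ end a chain from $i$ with more than $s$ edges.
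\item[(c)] For all $L\le s\le AL$, the distance from $i$ to the first job that ends an $s$-edge chain from $i$ is within $\delta L$ of $s/e$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:b}.
\end{proof}

\section{Optimality in online completion time minimization}\label{sec:opt}
We use Graham's observation in the following form. Suppose that all jobs of an interval $J$ have arrived and all earlier jobs are finished. Whenever a work-conserving discipline leaves a machine idle, every available job is running. The heaviest remaining chain of $J$ then shrinks at unit rate. So, until $J$ is complete, such moments have total length at most $H(J)$.

\subsection{Lower bound on the optimal completion times}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $a\in(0,1)$ and let $i=\lfloor an\rfloor$. No schedule completes the first $i$ jobs before time
\[
\max\Big\{r_i,\ \frac{p_1+\dots+p_i}{m},\ H([i])\Big\},
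\]
which is $an\sigma+o(n\sigma)$ w.h.p. Also $i$ is a cut w.h.p., and then every job $j\ge i+20L/q$ finishes after this time. Since $L/q=o(n)$, the claim follows by taking a fine finite grid of values of $a$.
\end{proof}

\subsection{Completing one block}
At a pace slightly below capacity, the jobs of a block w.h.p.\ never compete for a machine. All work-conserving disciplines then produce the same schedule.

\begin{lemma}\label{lem:block}
Fix $\eps\in(0,1)$. There is a random variable $D$, determined by the workloads and edges inside a block, that bounds the time from its opening to its completion under every throttled work-conserving discipline, and
\[
\E(D-b\sigma)^+\le(C\eps+o(1))\,b\sigma .
\]
Here $C$ depends only on the workload distribution.
\end{lemma}
\begin{proof}
Number the jobs of the block $1,\dots,b$ and let it open at time $0$. A shorter final block is padded with dummy jobs, which can only increase the bounds below. By Graham's observation, the block takes at most
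\[
D_0=b\Delta+\frac{p_1+\dots+p_b}{m}+H([b]).
\]
By~\eqref{eq:height} with $d=2\gamma$, and since $\ln b=O(L)$, we have $\|H([b])\|_2=O(bq)$. If $mq\le\eps$, then $\Delta=0$ and $bq\le\eps b\sigma/\mu$, so $D=D_0$ suffices.

Assume now that $mq>\eps$, so that $(1+\eps)\gamma\le\Delta/q=O(1/\eps)$. With unlimited machines, job $j$ would start at time
\[
s_j=j\Delta+\max\big(w-y\Delta/q\big)^+ ,
\]
where the maximum is over the chains of Lemma~\ref{lem:upper} inside the block, and is zero if there are none. Apply that lemma with $d=(1+\eps)\gamma$. As in the proof of~\eqref{eq:height}, w.h.p.\ this schedule ends by time $b\Delta+3L/\eta=(1+o(1))b\Delta$. Cover $[0,2b\Delta]$ by $O(L^2)$ intervals of length $\zeta=\eps\mu/2$. For one such interval, let $Q$ be the number of jobs that run at some moment of it.

\emph{The mean of $Q$.} Let $z_j$ be the maximum of $(w-y\Delta/q)^+$ over the chains that end at job $b$ and use only the last $j$ jobs. Then $z_j$ has the same law as $s_j-j\Delta$, and $z_1\le z_2\le\cdots$. The points $j\Delta+z_j$ are therefore at least $\Delta$ apart. Hence any interval of length $x$ contains on average at most $x/\Delta+1$ of the times $s_j$. Since $p_j$ is independent of $s_j$,
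\[
\E Q\le\frac{\mu+\zeta}{\Delta}+1\le\Big(1-\frac\eps4\Big)m+1 .
\]

\emph{The fluctuations of $Q$.} Define $s_j'$ and $Q'$ as before, using only chains with $y\le\sqrt L$. By~\eqref{eq:first}, $\PP(s_j\ne s_j')=O(e^{-\beta\sqrt L})$. So the number of jobs with $s_j\ne s'_j$ has mean $o(1/q)=o(m)$. This single number bounds $|Q-Q'|$ for all the intervals.

The variable $Q'$ is a function of $b$ independent coordinates, the $i$-th of which consists of $p_i$ and the edges into $i$. Resampling that coordinate changes $Q'$ by at most the number $G$ of jobs that equal $i$ or are descendants of $i$ within distance $\sqrt L$. When $g$ of these have been found, the next job is another one with probability at most $qg$. So each scanned job multiplies the mean of $g(g+1)$ by at most $1+2q$, and $\E G^2\le2e^{2\sqrt L}$. The Efron--Stein inequality~\cite{blm} bounds a variance by half the sum of the mean squared changes. Thus $\operatorname{Var}Q'\le be^{2\sqrt L}$, and
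\[
\PP\Big(Q'>\E Q'+\frac{\eps m}{8}\Big)=O\big(qL^2e^{2\sqrt L}\big)=o(L^{-2}).
\]

By a union bound, w.h.p.\ the unlimited schedule ends by $b\Delta+3L/\eta$ and never runs more than $m$ jobs. On this event every work-conserving discipline coincides with it, and we put $D=b\Delta+3L/\eta$. Otherwise we put $D=D_0$. Since $\|D_0\|_2=O(b\sigma)$, the exceptional event contributes $o(b\sigma)$. Finally, $\Delta\le(1+\eps)\sigma$.
\end{proof}

\subsection{Putting things together}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $\eps\to0$ slowly enough, Lemma~\ref{lem:block} gives $\E(D_l-b\sigma)^+=o(b\sigma)$ for the bound $D_l$ of each block $l$. Block $k$ is complete by time
\[
\max_{l\le k}\big\{r_{\min\{lb,n\}}+D_l+\dots+D_k\big\}
\le(k+1)b\sigma+\max_j|r_j-j\mu_r|+\sum_l(D_l-b\sigma)^+ .
\]
The last two terms are $o(n\sigma)$ w.h.p., and $b=o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graham}]
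Split $[n]$ into a fixed number $K$ of nearly equal intervals. W.h.p.\ their last jobs $i_1,\dots,i_K$ are cuts. Let $T_k$ be the time at which the first $k$ intervals are complete. Between $T_{k-1}$ and $T_k$, only the jobs of interval $k$ and the next $20L/q=o(n)$ jobs can run. Graham's observation and Lemma~\ref{lem:cp} give
\[
T_k\le\max\{T_{k-1},r_{i_k}\}+\frac nK\Big(\frac\mu m+\gamma q\Big)+o(n\sigma).
\]
Hence $T_k\le\frac{(k+1)n}{K}\max\{\mu_r,\mu/m+\gamma q\}+o(n\sigma)$. Let $K\to\infty$.
\end{proof}

\subsection{Removing the throttle from FCFS}\label{sec:fcfs}
On a fixed graph, admitting jobs earlier can lengthen a list schedule. We show that for FCFS this cannot happen in distribution.

\begin{proof}[Proof of Theorem~\ref{thm:fcfs}]
Condition on the arrival times. We compare FCFS with throttled FCFS. In case (i), round the admission times up to integers. In Lemma~\ref{lem:block} this replaces $s_j$ by $\lceil s_j\rceil$. The jobs that now run during $[t,t+1)$ are those that previously ran at time $t$, so Theorem~\ref{thm:main}(b) still applies.

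Under either discipline, the completion times of jobs $1,\dots,j-1$ do not depend on the workloads of later jobs or on the edges into them. Rank these $j-1$ jobs by decreasing completion time, breaking ties by index. Let $\xi_j$ be the rank of the first one with an edge to $j$. If there is none, continue the count with fresh trials of success probability $q$. Given the workloads and the earlier edges and trials, $\xi_j$ is geometric with parameter $q$. So the $\xi_j$ are i.i.d.\ and independent of the workloads.

Let $F_t(j)$ be the number of jobs in $[j]$ that are unfinished at time $t$. Job $j$ has an unfinished predecessor exactly when $\xi_j\le F_t(j-1)$. Each schedule can therefore be generated from $(\xi_j)$ in place of the graph. We use the same $(\xi_j)$ for both, and mark the throttled system with a prime. Put
\[
B_t(j)=\#\{i\le j:\ r_i>t\ \text{ or }\ \xi_i\le F_t(i-1)\},
\]
and define $B'_t$ from $F'_t$ and the same arrival times. Among the jobs in $[j]$, FCFS runs exactly $\min\{m,F_t(j)-B_t(j)\}$, and throttled FCFS runs at most $\min\{m,F'_t(j)-B'_t(j)\}$. If $F_t\le F'_t$ pointwise, then $B_t\le B'_t$. We claim that the inequality $F_t\le F'_t$ can be maintained for all $t$.

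In case (i) this follows by induction, since
\[
F_{t+1}=\max\{F_t-m,B_t\}\le\max\{F'_t-m,B'_t\}\le F'_{t+1}.
\]
In case (ii), generate completions by a common Poisson clock of rate $m/\mu$. At each ring choose $k\in[m]$ uniformly. In each system, finish the running job with the $k$-th smallest index, if there is one. If $F_t(j)=F'_t(j)$ before the ring, then FCFS is running at least as many jobs of $[j]$ as the throttled system. So $F_t(j)$ decreases whenever $F'_t(j)$ does, which proves the claim.

It follows that $\max_{i\le j}C_i\le\max_{i\le j}C'_i$ for all $j$. Theorem~\ref{thm:main}(b) completes the proof.
\end{proof}

\section{A work-conserving discipline that is not optimal}\label{sec:bad}
We now prove Theorem~\ref{thm:bad}. A job of lowest priority waits for as long as other jobs fill the machines. Meanwhile the schedule advances a distance of about $L$ past it, until nearly all remaining jobs are its descendants. Once it runs, parallelism needs $\Theta(L)$ steps to recover. We arrange for another job of lowest priority to become available just after each recovery. The main task is to prove that the other jobs really do keep it waiting.

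\subsection{The list}
Let $c_n=mq$. Fix $v\in(c,1/e)$, and then $\kappa>e$ with $e^{\kappa v}<\kappa$. Fix a small $\eps>0$ and put
\[
s_0=\Big\lceil\frac{L}{1-\ln\theta}\Big\rceil,\qquad
\tau=\lceil(1+\eps)s_0\rceil,\qquad h=\lceil\eps L\rceil,\qquad
K=\Big\lfloor\frac{W-30L}{\tau/e+3\eps L}\Big\rfloor .
\]
By~\eqref{eq:Gamma}, $\Gamma(s_0)=s_0/\theta+O(1)$ and $\Gamma'(s_0)\to c$. By strict convexity, we can fix a positive $\delta<(v-c)\eps/3$ such that, for large $n$,
\begin{equation}\label{eq:convex}
\Gamma(s)\ge\Gamma(s_0)+c_n(s-s_0)+4\delta L\qquad(\forall s\ge\tau).
\end{equation}

Consider a full block. The \emph{position} $x(j)$ of a job is its distance from the index just before the block, so the block occupies $(0,W]$. Let $\omega_0$ be the first job with position at least $20L$. For $k=1,\dots,K$, let $\alpha_k$ be the first job that ends a $\tau$-edge chain from $\omega_{k-1}$. \emph{Group} $k$ is the chain of $h$ jobs that starts at $\alpha_k$ and always follows the edge to the smallest successor. Its last job is $\omega_k$.

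We \emph{mark} the group members that lie in the block, and we do this in every full block. The other jobs are \emph{ordinary}. Our list consists of the ordinary jobs in index order, followed by the marked jobs in index order. There are $O(nq)$ marked jobs, and the mark of job $j$ depends only on the edges within $[j]$.

\subsection{Typical blocks}
Fix a full block, and measure time from the moment when all earlier blocks are complete. Step $t$ is the period $[t-1,t)$. Let $U_t$ be the set of jobs of the block that are unfinished at time $t\ge0$. For $x\le W$, define
\begin{align*}
f_t(x)&=q\cdot\#\{j\in U_t:\ x(j)\le x\},\\
g_t(x)&=q\cdot\#\{j:\ x(j)\le x,\ i\to j\text{ for some }i\in U_t\}.
\end{align*}
Let $C_0=2+\ln(1/c)$. For an integer $a$, let $E(a)$ be the set of jobs with position at most $a+1-\sqrt L$ that end, for some $s\ge0$, an $s$-edge chain in the block starting at a position of at least $a-vs-C_0$. We call the block \emph{typical} if the following hold.
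\begin{enumerate}
\item[(T1)] The job just before the block, if there is one, is a cut.
\item[(T2)] The conclusions of Lemma~\ref{lem:cone}, with a fixed $A$ such that $AL\ge\tau$, hold for $\omega_0$ and for every group member. Also $x(\omega_k)-x(\alpha_k)\le2\eps L$ for all $k$.
\item[(T3)] $q|E(a)|\le L^3e^{-\kappa\sqrt L}$ for all integers $a\in[0,W]$.
\item[(T4)] $g_t(x)\le\int_0^xf_t(y)\,dy+q^{1/3}$ for all $x\in[0,W]$ and all integers $t\in[0,L^3]$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
W.h.p.\ all but an $o(1)$ fraction of the blocks are typical.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:c}.
\end{proof}

From now on the block is typical and $n$ is large. By (T2), all groups lie at positions below $W-9L$. Let $T_k$ be the completion time of $\omega_k$, and let $P_t=W-f_t(W)$ measure the progress in the block. By (T1), $P_0\le20L$ and $T_0>0$. Each step increases $P_t$ by at most $c_n$. If a marked job $i$ finishes at time $u$ or later, then Lemma~\ref{lem:cone}(b) gives
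\begin{equation}\label{eq:wall}
P_{u+s}\le x(i)+\Gamma(s)+\delta L\qquad(0\le s\le\tau).
\end{equation}
In particular, $P_t\le W-7L$ for $t\le T_K$. Our goal is to show that
\begin{equation}\label{eq:goal}
T_K\ge(1-O(\eps))\,R(c)\,W/c .
\end{equation}
Since $W\le L^2$, we may assume that $T_K\le L^3$.

\subsection{Upper bound on the unfinished jobs}\label{sec:barrier}
A job is \emph{passed over} in a step if it is available but does not run. A step is \emph{clearing} if no job of the block is passed over. The marked jobs of the block lie on one chain, so at most one of them is available at a time. Hence every step that runs one of them is clearing. If an ordinary job of the block is passed over, then $m$ earlier jobs of the block run. Therefore
\begin{equation}\label{eq:step}
f_{t+1}\le\max\{f_t-c_n,\ g_t+q\},\qquad\text{and}\qquad f_{t+1}=g_t\ \text{ if step $t+1$ is clearing.}
\end{equation}

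Define
\[
X_t=\min\big\{x(i)+\Gamma(t-u)-\delta L\big\},
\]
where the minimum is over the marked jobs $i$ of the block and the steps $1\le u\le t$ in which $i$ is passed over. An empty minimum is $\infty$. Put $a_0=0$ and
\[
a_t=\begin{cases}\min\{a_{t-1}+v,\ X_t\}&\text{if step $t$ is clearing,}\\ \min\{a_{t-1}+c_n,\ X_t\}&\text{otherwise.}\end{cases}
\]
Note that $a_t\ge0$ and $a_{t-s}\ge a_t-vs$. Let $\varphi(y)=\exp\big(e\cdot\max\{y,-\sqrt L\}\big)$.

\begin{lemma}\label{lem:barrier}
For $0\le t\le T_K$, we have $f_t(x)\le\varphi(x-a_t)$ for all $x\le W$, and $a_t\le P_t+2$.
\end{lemma}
\begin{proof}
For $t=0$ we have $f_0(x)\le x^+\le\varphi(x)$. Suppose that both claims hold up to time $t<T_K$.

We first bound $f_t(a_t-\sqrt L)$. Take $j\in U_t$ with $x(j)\le a_t-\sqrt L$. A job of $U_u$ with $u\ge1$ either was passed over in step $u$ or has an edge from $U_{u-1}$. Tracing back, we obtain an $s$-edge chain to $j$ from a job $i$ of the block, where either $s=t$ or $i$ was passed over in step $t-s$. There are three cases.
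\begin{itemize}
\item If $s=t$, then $x(i)\ge a_0\ge a_t-vs$. So $j\in E(\lfloor a_t\rfloor)$.
\item If $s<t$ and $i$ is ordinary, then $c_n\le f_{t-s-1}(x(i))\le\varphi(x(i)-a_{t-s-1})$. This gives
\[
x(i)\ge a_{t-s-1}+\frac{\ln c_n}{e}\ge a_t-vs-C_0,
\]
and again $j\in E(\lfloor a_t\rfloor)$.
\item If $s<t$ and $i$ is marked, then $x(j)\le X_t\le x(i)+\Gamma(s)-\delta L$. By Lemma~\ref{lem:cone}(a), each of the $O(L^5)$ pairs $(i,s)$ accounts for at most $q^{\delta/2-1}$ such jobs $j$.
\end{itemize}
Using (T3) and $\kappa>e$, we obtain
\[
f_t(a_t-\sqrt L)\le L^3e^{-\kappa\sqrt L}+O(L^5q^{\delta/2})=o\big(e^{-e\sqrt L}/W\big).
\]
Now split the integral in (T4) at $a_t-\sqrt L$. For $x\ge a_t-\sqrt L$,
\[
g_t(x)+q\le Wf_t(a_t-\sqrt L)+\frac{e^{e(x-a_t)}-e^{-e\sqrt L}}{e}+q^{1/3}+q\le e^{e(x-a_t-1/e)} .
\]
Since $g_t$ is non-decreasing and $v<1/e$, it follows that $g_t(x)+q\le\varphi(x-a_t-v)$ for all $x\le W$.

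The interval $(x-c_n,x]$ contains at most $m$ positions, so
\[
f_t(x)-c_n\le f_t(x-c_n)\le\varphi(x-a_t-c_n).
\]
By~\eqref{eq:step} and the monotonicity of $\varphi$, the first claim holds at time $t+1$. Finally, $a_{t+1}\le P_t+3\le W$, and so $P_{t+1}\ge a_{t+1}-q-f_{t+1}(a_{t+1})\ge a_{t+1}-2$.
\end{proof}

\subsection{Putting things together}
\begin{proof}[Proof of Theorem~\ref{thm:bad}]
Call a step $t\le T_K$ \emph{tight} if $a_t=X_t$. In a tight step, $a_t=x(i)+\Gamma(s)-\delta L$ for some marked job $i$ that was passed over in step $t-s$. We must have $s<\tau$. Indeed, if $s\ge\tau$, then~\eqref{eq:wall} and~\eqref{eq:convex} give
\[
P_t\le x(i)+\Gamma(s_0)+\delta L+c_n(s-s_0)\le a_t-2\delta L,
\]
contrary to Lemma~\ref{lem:barrier}. So~\eqref{eq:wall} applies with this $s$, and $P_t-a_t\le2\delta L$ in every tight step.

Consider the gap $P_t-a_t$. It is at most $20L$ initially and is never below $-2$. In a step that is not tight it does not increase, and it falls by at least $v-c_n$ if that step is clearing. The jobs of group $k+1$ run in $h$ distinct clearing steps, all in the range $[T_k+\tau,T_{k+1}]$. Hence the first tight step occurs by the end of the first $O(1/\eps)$ groups. From then on the gap is at most $2\delta L$. Since $(v-c_n)h>2\delta L+2$, every later range $[T_k+\tau,T_{k+1}]$ contains a tight step $t$.

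For such a step, the job $i$ above is unfinished at time $t-s>T_k$, so $x(i)\ge x(\alpha_{k+1})$. By Lemma~\ref{lem:barrier}, Lemma~\ref{lem:cone}(c) and $\Gamma\ge L$,
\[
P_{T_{k+1}}\ge a_t-2\ge x(\omega_k)+\frac{s_0}{e}+L-2\delta L-2 .
\]
On the other hand, \eqref{eq:wall} gives
\[
P_{T_k+s_0}\le x(\omega_k)+\frac{s_0}{\theta}+\delta L+O(1).
\]
Progress is at most $c_n$ per step. Substituting $L=s_0(1-\ln\theta)+O(1)$ and $c=(\ln\theta)/\theta$, we find
\begin{align*}
T_{k+1}-T_k&\ge s_0+\frac1c\Big(\frac{s_0}e+L-\frac{s_0}\theta\Big)-O(\delta L)\\
&=\frac{s_0}{ec}\Big[1+e\Big(\frac{\ln\theta}{\theta}+1-\ln\theta-\frac1\theta\Big)\Big]-O(\delta L)
=\frac{s_0}{ec}\,R(c)-O(\delta L).
\end{align*}
This holds for $K-O(1/\eps)\ge(1-O(\eps))\,eW/s_0$ values of $k$, which proves~\eqref{eq:goal}.

Thus each typical block is completed at least $(1-O(\eps))R(c)\,b/m$ steps after all earlier blocks are complete. By (T1), all jobs after a typical block start only when all jobs before that block are finished. Lemma~\ref{lem:typical} now gives $C_j\ge(1-O(\eps))R(c)\,j/m-o(n/m)$ for all $j$, in the original time scale. Rescale $\eps$. The ratios follow from Theorem~\ref{thm:main}, because here $\sigma=1/m$.
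\end{proof}

\paragraph{Remark.}
The loss also occurs in underloaded systems that start with a small backlog. In the setting of Theorem~\ref{thm:bad}, fix $1<z<R(c)-\eps$ and let $r_j=\lfloor(zj/m-t_n)^+\rfloor$. For a suitable deterministic $t_n=o(n/m)$, the schedule above w.h.p.\ respects these arrival times, and it is then work-conserving for them. Now $\sigma=\mu_r=z/m$. FCFS has $\sum_jC_j=(1+o(1))\sum_jr_j$, while our list loses a factor of at least $(R(c)-\eps)/z-o(1)$, which stays above one. The load per machine is $1/z$, and for suitable $c$ it can be as low as $0.65$.

\section{Conclusion}\label{sec:conc}
In this paper, we found the asymptotically optimal completion times on sparse random precedence graphs with light-tailed workloads, for every number of machines. A throttle makes every work-conserving discipline optimal, and FCFS is optimal without one for unit jobs and, with preemption, for exponential jobs. Work conservation by itself can lose a factor above $1.54$. Two questions remain open. We have not determined the exact worst work-conserving ratio for $0<c<\infty$, nor whether it exceeds one for $c\ge1/e$. We also do not know whether FCFS is optimal without a throttle for other workload distributions.

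\begin{thebibliography}{99}
\bibitem{adam} T.~L. Adam, K.~M. Chandy, and J.~R. Dickson. A comparison of list schedules for parallel processing systems. \emph{Comm. ACM}, 17, 1974.
\bibitem{barak} A.~B. Barak and P.~Erd\H{o}s. On the maximal number of strongly independent vertices in a random acyclic directed graph. \emph{SIAM J. Algebraic Discrete Methods}, 5, 1984.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{brunet} \'E.~Brunet and B.~Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E}, 56, 1997.
\bibitem{canon} L.-C. Canon, M.~El Sayah, and P.-C. H\'eam. A comparison of random task graph generation methods for scheduling problems. arXiv:1902.05808, 2019.
\bibitem{chen} G.~Chen and Z.-J.~M. Shen. Probabilistic asymptotic analysis of stochastic online scheduling problems. \emph{IIE Transactions}, 39, 2007.
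\bibitem{dembo} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem{foss} S.~Foss and T.~Konstantopoulos. Extended renovation theory and limit theorems for stochastic ordered graphs. \emph{Markov Process. Related Fields}, 9, 2003.
\bibitem{gelenbe} E.~Gelenbe, R.~Nelson, T.~Philips, and A.~Tantawi. An approximation of the processing time for a random graph model of parallel computation. In \emph{ACM Fall Joint Computer Conference}, 1986.
\bibitem{graham} R.~L. Graham. Bounds on multiprocessing timing anomalies. \emph{SIAM J. Appl. Math.}, 17, 1969.
\bibitem{isopi} M.~Isopi and C.~M. Newman. Speed of parallel processing for random task graphs. \emph{Comm. Pure Appl. Math.}, 47, 1994.
\bibitem{lenstra} J.~K. Lenstra and A.~H.~G. Rinnooy Kan. Complexity of scheduling under precedence constraints. \emph{Oper. Res.}, 26, 1978.
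\bibitem{li} W.~Li. On the asymptotic optimality of work-conserving disciplines in completion time minimization. arXiv:1912.12535, 2019.
\bibitem{mallein} B.~Mallein and S.~Ramassamy. Barak--Erd\H{o}s graphs and the infinite-bin model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021.
\bibitem{newman} C.~M. Newman. Chain lengths in certain random directed graphs. \emph{Random Structures Algorithms}, 3, 1992.
\bibitem{simon} K.~Simon, D.~Crippa, and F.~Collenberg. On the distribution of the transitive closure in a random acyclic digraph. In \emph{ESA}, 1993.
\bibitem{svensson} O.~Svensson. Hardness of precedence constrained scheduling on identical machines. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{tph} J.~N. Tsitsiklis, C.~H. Papadimitriou, and P.~Humblet. The performance of a precedence-based queuing discipline. \emph{J. ACM}, 33, 1986.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{lem:desc} and~\ref{lem:grow}}\label{app:a}
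\begin{proof}[Proof of Lemma~\ref{lem:desc}]
Let $\rho=1-q$. While the set has $k$ members, each job is rejected with probability $\rho^k$. So $Z$ is a sum of independent geometric variables, and
\[
\E e^{qZ/2}\le\E\rho^{-Z/2}=\prod_{N\le k<N'}\frac{1-\rho^k}{1-\rho^{k-1/2}}
\le\frac{1-\rho^{N'}}{1-\rho^{N-1/2}}\le\frac{\min\{N'q,1\}}{Nq/4}.
\]
The product telescopes after we replace $1-\rho^k$ by the larger $1-\rho^{k+1/2}$. Markov's inequality gives the first claim.

Let $Z_i$ count the jobs after $i$ that are not descendants of $i$, and let $Z'_j$ count the jobs before $j$ that are not ancestors of $j$. By symmetry, both obey the bound with $N=1$ and $N'=\infty$. If $i<j$ and $i\not\prec j$, then every job in $(i,j]$ is counted by $Z_i$ or $Z'_j$. Hence $\PP(i\not\prec j)\le8q^{-1}e^{-q(j-i)/4}$. The sum over the pairs in the definition of a cut is $O(q^{-3}e^{-5L})=O(q^2)$.
\end{proof}

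\begin{proof}[Proof of Lemma~\ref{lem:grow}]
Let $X$ be the number of chains described in the lemma, so that $\E X=(1+o(1))\lambda N$. Two potential chains with no common job in $J$ occur independently. Suppose that two chains share a job of $J$ and together use $l$ jobs of $J$. There are $O(q^{-l})$ choices for these jobs, and each of them needs an incoming edge. If the chains have different starting jobs, or if they are distinct and have the same last job, then one of the $l$ jobs needs two incoming edges.

It follows that $\operatorname{Var}X=O(N+N^2q)$, and that the number $X'$ of pairs of distinct chains with the same last job has mean $O(N^2q)$. There are at least $X-X'$ distinct endpoints. Chebyshev's inequality for $X$ and Markov's inequality for $X'$ finish the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:cone}}\label{app:b}
\begin{proof}
For every $\vartheta>0$, the expected number of $s$-edge chains from $i$ that end within distance $y\ge0$ is at most
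\begin{equation}\label{eq:count}
\frac{y^s}{s!}\le e^{\vartheta y}\vartheta^{-s}.
\end{equation}
For $y=\Gamma(s)-\delta L$ and the maximizing $\vartheta$ in~\eqref{eq:Gamma}, this is at most $q^{\delta-1}$. For $y=s/e-\delta L$ and $\vartheta=e$, it is $q^{e\delta}$. Markov's inequality and a union bound over $s$ give (a) and the lower bound in (c).

For the remaining claims, by monotonicity in $s$ and the Lipschitz continuity of $\Gamma$, it suffices to treat finitely many values $s=zL$ with $1\le z\le A$, at a smaller $\delta$. Values $s<L$ in (b) follow from $s=L$.

Fix $\vartheta\in[1,e)$ and a positive $\delta'<1-\ln\vartheta$. In Lemma~\ref{lem:grow} take $w=0$ and $\ell=k/\vartheta$. By Stirling's formula, a large fixed $k$ gives $\lambda/2\ge e^{k(1-\ln\vartheta-\delta')}$. By Lemma~\ref{lem:desc}, job $i$ has at least $L^4$ descendants within distance $2\sqrt L$, except with probability $O(L^4e^{-\sqrt L/2})$. Starting from these jobs, apply Lemma~\ref{lem:grow} to $\lfloor s/k\rfloor+1$ successive intervals, discarding jobs whenever the set exceeds $L^{-4}/q$. Each of the $O(L)$ stages fails with probability $O(L^{-4})$.

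If none fails, we obtain at least
\[
\min\big\{\lfloor L^{-4}/q\rfloor,\ e^{s(1-\ln\vartheta-\delta')}\big\}
\]
jobs within distance $s/\vartheta+3\sqrt L$ of $i$, each of which ends a chain from $i$ with more than $s$ edges. Taking $\vartheta$ close to $e$ proves the upper bound in (c).

For (b), take $\ln\vartheta=1-1/z$. Then $s/\vartheta=\Gamma(s)$, and the final set has at least $q^{A\delta'-1}$ jobs. By Lemma~\ref{lem:desc}, at most $(2A\delta'L+\sqrt L)/q$ jobs beyond the last interval fail to be descendants of this set, except with probability $O(e^{-\sqrt L/2})$. A sufficiently small $\delta'$ gives (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:typical}}\label{app:c}
\begin{proof}
For (T1)--(T3), by Markov's inequality it suffices to show that a given block fails with probability $o(1)$. For (T1) this is Lemma~\ref{lem:desc}.

For (T2), reveal the edges in the order of the jobs that they enter. Each of the $O(L^2)$ group members is a stopping time, so the graph on that job and the later ones has its original law. Lemma~\ref{lem:cone} therefore fails for some member with probability $O(1/L)$. The index difference $\omega_k-\alpha_k$ is a sum of $h-1$ independent geometric variables of mean $1/q$. It exceeds $2\eps L/q$ with probability $e^{-\Omega(L)}$.

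For (T3), the $s+1$ jobs of a relevant chain lie in an interval of length $vs+C_0+1-\sqrt L$. Counting as in~\eqref{eq:count}, with $\vartheta=\kappa$,
\[
\E\,q|E(a)|=O\Big(e^{-\kappa\sqrt L}\sum_{s\ge0}\big(e^{\kappa v}/\kappa\big)^s\Big)=O\big(e^{-\kappa\sqrt L}\big).
\]
Markov's inequality and a union bound over $a$ give failure probability $O(1/L)$.

Condition (T4) needs more care, because the completion time of a marked job depends on later jobs. For a deterministic sequence $d_1,d_2,\dots$, consider the auxiliary process that in step $t$, counted from the start of the whole schedule, runs the first $m$ available ordinary jobs and the first $d_t$ available marked jobs, or as many as exist. It ignores the total capacity. In this process, the completion time of job $j$ depends only on the edges within $[j]$.

Fix such a sequence and a block, and condition on the edges into the earlier blocks. This determines the block's time origin. Given the edges within $[j-1]$, job $j$ has an edge from $U_t$ with probability at most $f_t(x(j)-q)$. These bounds, summed over $x(j)\le x$ and multiplied by $q$, total at most $\int_0^xf_t$. There are at most $W/q$ summands. By Azuma's inequality and a union bound over $t$ and the positions, (T4) fails with conditional probability at most
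\[
O(L^3W/q)\exp\big(-q^{-1/3}/(2W)\big)\le\exp(-q^{-1/4}).
\]
Let $n'=\Omega(nq/L^2)$ be the number of full blocks. The probability that (T4) fails in at least $n'/L$ of them is at most
\begin{equation}\label{eq:union}
2^{n'}\exp\big(-q^{-1/4}n'/L\big)=\exp\big(-\Omega(nq\cdot q^{-1/4}/L^3)\big).
\end{equation}

By Proposition~\ref{prop:graham}, w.h.p.\ the list schedule ends within $Cnq$ steps, for a constant $C$. It then equals the auxiliary process in which $d_t$ is the number of marked jobs that it runs in step $t$ for $t\le Cnq$, and $d_t=m$ afterwards. Since there are $O(nq)$ marked jobs, only $2^{O(nq)}$ such sequences are possible. The union bound of~\eqref{eq:union} over these sequences tends to zero.
\end{proof}

\end{document}
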